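# No-Regret Learning Dynamics that Approach Exact Extensive-Form Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncoupled no-regret dynamics are known to reach an approximate *extensive-form correlated equilibrium (EFCE)* with error $O(T^{-3/4})$, a rate later improved to $O(\log T/T)$. These rates bound the incentive to deviate, and they allow play to stay far from every exact equilibrium for exponentially many rounds. We establish convergence in distance. For every multiplayer general-sum extensive-form game we give efficient uncoupled no-regret dynamics whose correlated distribution of play converges, with high probability, to a *single exact* EFCE at the optimal rate $O(1/T)$ in total variation. The hidden factor is polynomial in the description of the game. These dynamics use strategies to carry information. For a fixed number $n$ of players we show that this can be avoided: deterministic dynamics in which each player treats the others as a black box reach distance $O(\log^{n-1}T/T)$. If a predetermined vanishing fraction of the rounds is discarded, their incentive error can be made smaller than every power of $1/T$. Finally, we show that efficient deterministic dynamics cannot attain such rates with polynomial dependence on $n$, unless $\mathsf{PPAD}=\mathsf{FP}$.

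## 1 Introduction

Learning dynamics are the main tool for solving large games with sequential moves and imperfect information. In two-player zero-sum games their target is a Nash equilibrium. In general-sum games that target is intractable, and the usual alternative is correlated equilibrium. Its counterpart for game trees is the *extensive-form correlated equilibrium (EFCE)* of von Stengel and Forges (2008), in which a mediator discloses each recommendation only when the corresponding decision is due.

Celli et al. (2020) showed that EFCE can be learned by *uncoupled* dynamics, in which players receive feedback only about their own utilities. Farina et al. (2022) proved a rate of $O(T^{-1/2})$. Anagnostides, Farina, Kroer, Celli and Sandholm (2022) improved it to $O(T^{-3/4})$, and Anagnostides, Farina and Sandholm (2023) to $O(\log T/T)$. To our knowledge the last rate is the best in the literature. In this introduction $O(\cdot)$ hides factors polynomial in the description of the game.

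All of these results say that play *almost satisfies* the equilibrium constraints. That is much weaker than being *near* an equilibrium, a distinction stressed by Etessami and Yannakakis (2010). Suppose a player has three actions, paying $2^{-b}$, $0$ and $-1$. Always choosing the second keeps the regret at most $1$ for $2^b$ rounds, yet every equilibrium uses only the first. So even constant regret gives no useful bound on the distance to equilibrium before exponentially many rounds have passed. This leads to the question we study:

> *Can uncoupled no-regret dynamics bring play near an exact EFCE at a fast rate, with polynomial dependence on the game?*

### 1.1 Contributions

Our first result answers the question with the best possible dependence on $T$.

**Theorem 1.1.** *For every $\delta\in(0,1)$ there are efficient uncoupled no-regret dynamics with the following guarantee on every general-sum multiplayer extensive-form game. With probability at least $1-\delta$ there is an exact EFCE $\mu^*$ such that the correlated distribution of play $\mu^T$ satisfies*
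$$\|\mu^T-\mu^*\|_{\mathrm{TV}}\le \mathcal P/T\qquad\text{for all }T\ge1 .$$
*Here $\mathcal P$ is polynomial in the description of the game and in $\log(1/\delta)$.*

The distribution $\mu^T$ is the ordinary uniform average over all rounds. It is therefore an $O(1/T)$-approximate EFCE, which improves the rates above. The theorem also adds two properties that regret bounds do not give: $\mu^T$ has a limit, and its distance to that limit is bounded by a polynomial over $T$.

These dynamics begin with a phase in which players encode information in their strategies. We call this *signaling*. It does not reduce the problem to centralized computation. A player sees only its own utility vector, so information may travel in one direction only, and there may be no player who can learn the whole game. Our main step is to construct an exact EFCE of polynomial support in which each player's part depends only on the players upstream of it (Proposition 4.2).

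Signaling is compatible with uncoupledness, but one may object that it is not learning (Daskalakis et al., 2015). Our second result does without it. No player reconstructs or transmits a utility function, and each runs a single-agent algorithm against a black box.

**Theorem 1.2.** *On every extensive-form game with $n\ge2$ players, and for every horizon $T\ge2$, there are deterministic uncoupled no-regret dynamics without signaling that achieve either of the following, according to the choice of a precision parameter.*

1. *$\mu^T$ is within total variation distance $(\mathcal P\log T)^{n-1}/T$ of an exact EFCE.*
2. *After $\sqrt T$ predetermined rounds are (fractionally) discarded, the distribution of play is a $\mathcal P\exp(-T^{1/(2n-2)}/\mathcal P)$-approximate EFCE.*

*Here $\mathcal P$ is polynomial in the description of the game. The dynamics are efficient for every fixed $n$.*

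Section 6 gives two limits. The uniform average cannot beat $1/T$, so the second guarantee needs non-uniform weights. Moreover, unless $\mathsf{PPAD}=\mathsf{FP}$, no predetermined weights give efficient deterministic dynamics a superpolynomial rate with polynomial dependence on $n$, even with signaling.

Compared with the earlier dynamics, ours assume in addition that the players are numbered and know a bound on the bit length of the game. They also rely on the ellipsoid method, and we make no claim about their practical speed.

### 1.2 Further Related Work

Pollatos and Marchesi (2026) extend the $O(\log T)$ regret bound to all linear deviations in extensive-form games. Constant external regret was obtained by Liu et al. (2026) and Abbadi et al. (2026). Constant swap regret in normal-form games is due to Mai (see Pollatos and Marchesi, 2026). All of these bound incentives.

The work closest to Theorem 1.1 is that of Hart and Mansour (2010). They reach an exact correlated equilibrium of a normal-form game in polynomially many steps when all actions are public. Public actions give every player a broadcast channel, which our model lacks. Piliouras et al. (2026) note that no-regret play can track a rational coarse correlated equilibrium at rate $O(1/T)$ when that equilibrium is given in advance.

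Centralized exact algorithms descend from the *ellipsoid against hope* of Papadimitriou and Roughgarden (2008); see Huang and von Stengel (2008), Jiang and Leyton-Brown (2015), and Farina and Pipis (2024). Zhang et al. (2025) apply it to an arbitrary black-box operator, and Theorem 1.2 uses their idea as its single-agent component. Learning on separate timescales appears in Leslie and Collins (2003). Other borrowed tools are credited where they are used.

## 2 Preliminaries

**Conventions.** From now on $O(\cdot)$ hides only absolute constants. We write $[k]=\{1,\dots,k\}$, and $\Delta(\cdot)$ for the set of distributions on a finite set. Total variation distance is $\|\mu-\mu'\|_{\mathrm{TV}}=\sum_\pi\max\{\mu[\pi]-\mu'[\pi],0\}$.

### 2.1 Extensive-Form Games

We consider $n$-player games with perfect recall in which every player has an information set. A leaf $z$ has payoffs $u_i(z)\in[-1,1]$ and chance probability $p_c(z)$.

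The *sequences* $\Sigma_i$ of player $i$ are the empty sequence $\varnothing$ and the pairs $(j,a)$ of an information set and an action. They are ordered by precedence, written $\preceq$, and we call this structure the player's *decision tree*. The sequence-form polytope $\mathcal Q_i$ consists of the nonnegative vectors with $x[\varnothing]=1$ and $\sum_a x[(j,a)]=x[\sigma_j]$ for all $j$, where $\sigma_j$ is the parent sequence of $j$. Its vertices are the deterministic strategies $\Pi_i=\mathcal Q_i\cap\{0,1\}^{\Sigma_i}$. We write $\mathcal Q_j$ and $\Pi_j$ for the same objects on the subtree rooted at $j$, extended by zeros when needed, and $\Pi=\prod_i\Pi_i$.

Let $\sigma_{i,z}$ be the last sequence of $i$ on the path to $z$. The *utility vector* of $i$ at a profile $x$ is
$$\ell_i(x)[\sigma]=\sum_{z:\,\sigma_{i,z}=\sigma}p_c(z)\,u_i(z)\prod_{k\ne i}x_k[\sigma_{k,z}].\tag{1}$$
It does not depend on $x_i$. Call a vector $g$ *admissible* if $|\langle g,x_i\rangle|\le1$ for all $x_i\in\mathcal Q_i$. Utility vectors are admissible and have entries in $[-1,1]$.

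An integer $N\ge2$ is a *size bound* for the game if two conditions hold. First, $N$ bounds $n$, the number of nodes and every $|\Sigma_i|$. Second, all numbers $p_c(z)u_i(z)$ are multiples of $1/\Lambda$ for some positive integer $\Lambda\le2^N$. The length of the binary description of the game is a size bound.

### 2.2 Extensive-Form Correlated Equilibrium

For $\sigma=(j,a)$ and $\hat\pi\in\Pi_j$, the *trigger deviation* $\phi_{\sigma\to\hat\pi}$ obeys the recommendations until $a$ is recommended at $j$, and then switches to $\hat\pi$:
$$\phi_{\sigma\to\hat\pi}(x)[\tau]=x[\tau]-x[\tau]\,\mathbf 1\{\tau\succeq\sigma\}+x[\sigma]\,\hat\pi[\tau].$$
It maps $\mathcal Q_i$ into itself. Let $\Psi_i$ be the set of these maps. The *gain* of $\phi\in\Psi_i$ is
$$\Gamma_{i,\phi}(x)=\langle\ell_i(x),\phi(x_i)-x_i\rangle\in[-2,2].$$

**Definition 2.1.** A distribution $\mu\in\Delta(\Pi)$ is an *$\epsilon$-EFCE* if $\mathbb E_{\pi\sim\mu}\Gamma_{i,\phi}(\pi)\le\epsilon$ for all $i$ and all $\phi\in\Psi_i$. It is *exact* if this holds with $\epsilon=0$.

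Let $\mu_x\in\Delta(\Pi)$ be obtained from a profile $x$ by sampling independently at every information set. Gains are multilinear, so $\mathbb E_{\pi\sim\mu_x}\Gamma_{i,\phi}(\pi)=\Gamma_{i,\phi}(x)$.

### 2.3 Uncoupled No-Regret Dynamics

Player $i$ knows its own decision tree, its index, $n$, $N$, and the parameters of the dynamics. It knows no payoffs. In round $t$ it plays $x_i^{(t)}\in\mathcal Q_i$ and observes only $\ell_i(x^{(t)})$. Any randomness is private. Dynamics are *efficient* if $T$ rounds of self-play take time polynomial in $N$ and $T$, and in $\log(1/\delta)$ when there is a failure probability $\delta$.

For weights $w\in\Delta([T])$ put $\mu^w=\sum_t w_t\,\mu_{x^{(t)}}$. Uniform weights give the *correlated distribution of play* $\mu^T$. We say that $w$ *discards $S$ rounds* if $w_t\le1/(T-S)$ for all $t$.

The *trigger regret* of player $i$ is $\max_{\phi\in\Psi_i}\sum_{t\le T}\Gamma_{i,\phi}(x^{(t)})$. Dynamics are *no-regret* if this is $o(T)$ against arbitrary opponents. Farina et al. (2022) give an algorithm with trigger regret at most $\mathrm{poly}(N)\sqrt T$ against arbitrary opponents. We use it in a standard way.

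**Fact 2.2 (Safeguard).** *Suppose a player switches permanently to that algorithm as soon as its trigger regret exceeds a threshold $\rho$. Then its trigger regret is at most $\rho+2+\mathrm{poly}(N)\sqrt T$ against arbitrary opponents. A run in which no regret exceeds $\rho$ is unaffected.*

## 3 From Approximate to Exact Equilibria

This section collects the tools used by both constructions. All omitted proofs are in Appendix A. The first tool is an error bound in the spirit of Hoffman (1952). Although $\Pi$ is exponentially large, the equilibrium constraints have low rank, so polynomially many bits of accuracy suffice. Put
$$h=N^3+2,\qquad\gamma=(2^{N+1}h)^{-h},$$
so that $\log(1/\gamma)=O(N^4)$.

**Lemma 3.1.** *If $\mu$ is an $\epsilon$-EFCE with $0\le\epsilon<\gamma$, there is an exact EFCE $\mu^*$ with $\operatorname{supp}\mu^*\subseteq\operatorname{supp}\mu$ and $\|\mu-\mu^*\|_{\mathrm{TV}}\le\epsilon/\gamma$.*

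The second tool is a form of the ellipsoid against hope.

**Lemma 3.2.** *Let $Y\subseteq\mathbb R^m$ be a polytope with $0/1$ vertices, given by $\mathrm{poly}(m)$ linear constraints with coefficients in $\{0,\pm1\}$. Suppose an oracle answers each rational query $y\in Y$ with a rational vector $c$ such that $\langle c,y\rangle\le0$ and $|\langle c,\cdot\rangle|\le2$ on $Y$.*

*For $\epsilon\in(0,1)$, a deterministic algorithm makes $O(m^2\log(2m/\epsilon))$ queries and finds a convex combination $\bar c$ of at most $m+1$ answers with $\max_{y\in Y}\langle\bar c,y\rangle\le\epsilon$. The queries have bit length $\mathrm{poly}(m,\log(1/\epsilon))$. The running time is polynomial in $m$, $\log(1/\epsilon)$ and the bit length of the answers.*

We apply it to the following polytope. For a set $C$ of players, let $Y_C$ consist of the vectors $y=(\lambda_{i,\sigma},y_{i,\sigma})$, indexed by $i\in C$ and $\sigma=(j,a)\in\Sigma_i$, in which $\lambda$ is a probability vector and $y_{i,\sigma}\in\lambda_{i,\sigma}\mathcal Q_j$. It has at most $|C|N(N-1)$ coordinates. Its vertices are $0/1$ vectors and correspond to the trigger deviations of the players in $C$. Define matrices $A_i(y)$, linear in $y$, by
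$$(A_i(y)x)[\tau]=\sum_{\sigma}\bigl(x[\sigma]\,y_{i,\sigma}[\tau]-\lambda_{i,\sigma}\,x[\tau]\,\mathbf 1\{\tau\succeq\sigma\}\bigr).$$

At the vertex of $\phi\in\Psi_i$ we have $A_i=\phi-I$, and $A_k=0$ for $k\ne i$. In general $A_i(y)$ is a nonnegative multiple of $\phi-I$ for some $\phi$ in the convex hull of $\Psi_i$. By Brouwer's theorem there is a point
$$x_i(y)\in\mathcal Q_i\quad\text{with}\quad A_i(y)\,x_i(y)=0,\tag{2}$$
and linear programming finds one.

The two lemmas yield the next statement. It is due to Huang and von Stengel (2008) and, in oracle form, to Farina and Pipis (2024). We include a proof for completeness.

**Proposition 3.3.** *Given the decision trees, a size bound $N$, and an oracle for the utility vectors, a deterministic algorithm computes an exact EFCE in time $\mathrm{poly}(N)$. The output is a list of deterministic profiles with rational probabilities.*

## 4 Optimal Convergence to an Exact EFCE

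The dynamics behind Theorem 1.1 have three stages. Players first learn the part of the game that can reach them (Section 4.1). They then compute compatible parts of one equilibrium (Section 4.2). Finally they play it according to a common schedule (Section 4.3).

### 4.1 Learning the Upstream Game

The *influence graph* has an arc $k\to i$ if changing $x_k$ alone changes $\ell_i(x)$ at some profile $x$. The *ancestors* of $i$ are the players with a directed path to $i$, including $i$. Changing one strategy at a time shows that $\ell_i$ depends only on the in-neighbors of $i$.

**Lemma 4.1.** *There is an efficient randomized protocol lasting $T_0=\mathrm{poly}(N,\log(1/\delta))$ rounds after which the following holds with probability at least $1-\delta$. Every player knows its ancestors, the arcs among them, and their decision trees. It can also compute, in polynomial time, the utility vector of any ancestor at any rational profile of its ancestors.*

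By (1), each coordinate of $\ell_i$ is a sum of at most $N$ products. Such a function can be recovered from polynomially many values by the interpolation used for multiplicity automata and tensor trains (Beimel et al., 2000; Oseledets and Tyrtyshnikov, 2010). The recovered functions are then passed along the arcs.

### 4.2 Constructing an Equilibrium along the Influence Graph

A strongly connected component must choose its behavior with no knowledge of the payoffs downstream. It could play a separate exact EFCE for each deterministic profile of the players upstream. The result would be an exact EFCE, but the support sizes would multiply along paths, and an empirical distribution could need exponentially many rounds to approach it. We make the support sizes add instead.

**Proposition 4.2.** *There is a polynomial $\beta=\beta(N)$ such that every game admits step functions $s_i:[0,1)\to\Pi_i$ with the following properties.*

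1. *For uniform $\theta\in[0,1)$, the law $\mu^*$ of $(s_1(\theta),\dots,s_n(\theta))$ is an exact EFCE.*
2. *All the $s_i$ are constant on each cell of a partition of $[0,1)$ into at most $N^3+1$ intervals $[f,f')$. The endpoints are fractions with denominator at most $2^\beta$.*
3. *Player $i$ can compute $s_i$ in polynomial time from the information in Lemma 4.1.*

A component $C$ starts from the cells created upstream and solves the game on each. It then passes to a basic solution of a linear system that preserves all of its members' gains, as in the Shapley–Folkman lemma. This creates at most $|C|N^2$ new endpoints, however many cells there already are. The upstream cell lengths enter only the right-hand side of the system, so bit lengths also add along paths.

### 4.3 A Common Schedule

Different players know different endpoints. They therefore need one sequence of values of $\theta$ that works for every possible partition. We refine the van der Corput sequence so that its error on the relevant intervals does not grow with time.

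**Lemma 4.3.** *For every integer $\beta\ge1$ there is a sequence $\theta_0,\theta_1,\ldots\in[0,1)$, with $\theta_t$ computable in time $\mathrm{poly}(\beta,\log(t+2))$, such that*
$$\bigl|\#\{t<T:\theta_t\in[f,f')\}-T(f'-f)\bigr|\le4\beta+4$$
*for all $T$ and all fractions $0\le f<f'\le1$ with denominators at most $2^\beta$.*

### 4.4 Completing the Proof

Let $\mathcal P=T_0+(N^3+1)(4\beta+4)$.

> **Algorithm 1** (player $i$)
> 1. Run the protocol of Lemma 4.1 in rounds $1,\dots,T_0$.
> 2. Compute $s_i$ as in Proposition 4.2.
> 3. In round $T_0+1+t$, for $t\ge0$, play $s_i(\theta_t)$.
>
> Throughout, apply Fact 2.2 with threshold $4\mathcal P$. If a step fails or exceeds its polynomial budget, play an arbitrary strategy in its place.

*Proof of Theorem 1.1.* Assume the event of Lemma 4.1, and first ignore the safeguard. The bound is trivial for $T\le T_0$. For $T>T_0$, Lemma 4.3 shows that each cell $I$ is used in at least $(T-T_0)|I|-(4\beta+4)$ rounds. Hence
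$$\|\mu^*-\mu^T\|_{\mathrm{TV}}\le\sum_I\frac{T_0|I|+4\beta+4}{T}\le\frac{\mathcal P}{T}.$$
Gains lie in $[-2,2]$ and have nonpositive mean under $\mu^*$. So every trigger regret is at most $4\mathcal P$ at all times, and the safeguard is never activated. The no-regret property follows from Fact 2.2. ∎

## 5 Convergence without Signaling

We now prove Theorem 1.2. Players move on nested timescales, arranged so that each faces an environment that answers equal strategies with equal feedback. In such an environment a player can run the ellipsoid method alone.

The obstacle is that the ellipsoid method outputs mixing weights that depend on the player's payoffs, whereas all players must use the same weights. We resolve this by fixing the weights in advance and letting each player decide which strategy receives each weight.

### 5.1 A Single-Player Solver with Fixed Weights

**Definition 5.1.** Let $\omega\in\Delta([B])$. An *$(\omega,\epsilon)$-solver* for player $i$ is a deterministic procedure that, for $s=1,\dots,B$, outputs $x^s\in\mathcal Q_i$ and then receives an admissible rational vector $g^s$. The feedback is *consistent* if $x^s=x^{s'}$ implies $g^s=g^{s'}$. Under consistent feedback the solver must guarantee
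$$\sum_{s=1}^B\omega[s]\,\langle g^s,\phi(x^s)-x^s\rangle\le\epsilon\qquad\text{for all }\phi\in\Psi_i.$$

**Lemma 5.2.** *For $\epsilon\in(0,1/2)$ there are $B=O(N^4\log(N/\epsilon))$ and $\omega\in\Delta([B])$, depending only on $N$ and $\epsilon$, such that every player has a polynomial-time $(\omega,\epsilon)$-solver.*

The solver searches during steps of weight zero. It then assigns geometrically decreasing weights greedily to the strategies it has found. This is the device by which discounted repeated games replace public randomization (Sorin, 1986; Fudenberg and Maskin, 1991).

### 5.2 Nesting the Solvers

The *rehearsal* consists of $S=2B^{n-1}$ rounds, labeled by $s=(s_1,\dots,s_n)\in[B]^{n-1}\times\{1,2\}$ in lexicographic order. An *$i$-block* is the set of rounds with given $s_1,\dots,s_i$, and the $0$-block is the whole rehearsal. Put $\omega_i=\omega$ for $i<n$ and $\omega_n=(0,1)$. Round $s$ has weight $W[s]=\prod_i\omega_i[s_i]$.

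> **Algorithm 2** (rehearsal)
>
> *Player $i<n$* restarts its solver at the beginning of every $(i-1)$-block. It plays the solver's next output throughout each $i$-block. At the end of the $i$-block it gives the solver the vector
> $$g=\sum_{s_{i+1},\dots,s_n}\Bigl(\prod_{k>i}\omega_k[s_k]\Bigr)\,\ell_i(x^{(s)}).$$
>
> *Player $n$* plays a fixed strategy when $s_n=1$. When $s_n=2$ it plays a best response to the vector it has just observed, with ties broken by a fixed rule.

**Theorem 5.3.** *The distribution $\mu^W=\sum_sW[s]\,\mu_{x^{(s)}}$ is an $\epsilon$-EFCE.*

The errors of different players do not accumulate. A player needs the faster players to be repeatable, but does not need them to be accurate. The bound on the weighted gains would hold even if $\ell_i$ were an arbitrary function from the other players' strategies to admissible rational vectors. This is the precise sense in which the rest of the game is a black box.

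### 5.3 Completing the Proof

Each player stores its own rehearsal strategies. In every later round, all players repeat the first rehearsal round $s$ that maximizes $W[s]/(k_s+1)$, where $k_s$ counts the earlier repetitions of $s$. This is Jefferson's apportionment rule. It depends only on $n$, $N$ and $\epsilon$.

**Lemma 5.4.** *For every $T>S$ there is a distribution $\mu'$ with $\mu^T=(1-S/T)\,\mu^W+(S/T)\,\mu'$. Moreover, $\mu^W=\mu^w$ for weights $w$ that discard $S$ rounds and depend only on $n$, $N$, $\epsilon$ and $T$.*

*Proof of Theorem 1.2.* By Theorem 5.3 and Lemma 5.4, every trigger regret is at most $2S+\epsilon T$ throughout the first $T$ rounds. We apply Fact 2.2 with this threshold.

For the first claim take $\epsilon=\gamma/T$, so that $B=O(N^8+N^4\log T)$. By Lemmas 3.1 and 5.4, $\mu^T$ is within $(S+1)/T$ of an exact EFCE. This bound also holds trivially when $T\le S$.

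For the second claim, fix a constant $c$ with $B\le cN^4\ln(N/\epsilon)$. Let $\epsilon$ be
$$N\exp\bigl(-T^{1/(2n-2)}/(2cN^4)\bigr)$$
rounded up to a power of two. If $\epsilon\ge1/2$, every distribution is a $4\epsilon$-EFCE and there is nothing to prove. Otherwise $S\le(2B)^{n-1}\le\sqrt T$, and Theorem 5.3 and Lemma 5.4 give the claim.

In both cases the threshold is $o(T)$. All strategies have bit length $\mathrm{poly}(N,\log(1/\epsilon))$, so for fixed $n$ each round takes time $\mathrm{poly}(N,\log(1/\epsilon),\log T)$. ∎

## 6 Lower Bounds

A folklore argument shows that the rate in Theorem 1.1 is optimal.

**Proposition 6.1.** *For any uncoupled dynamics and any $T$, there is a game of constant size in which the expected distance from $\mu^T$ to the set of exact EFCE is at least $1/(2T)$. The same bound holds for the expected largest gain under $\mu^T$.*

Theorem 1.2 escapes this bound through its weights, at a rate that deteriorates with $n$. Some deterioration is unavoidable.

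**Theorem 6.2.** *There is an absolute constant $C$ for which the following holds. Suppose there are a constant $c$, efficient deterministic uncoupled dynamics, and weights $w$ computable from $(n,N,T)$ in time $\mathrm{poly}(N,T)$, such that $\mu^w$ is an $N^cT^{-C}$-EFCE for every game and every horizon $T$. Then $\mathsf{PPAD}=\mathsf{FP}$.*

The proof stacks $O(\log T)$ copies of a hard game so that influence runs in one direction. Each copy pays off only on an event determined by the earlier copies. We choose these events so that play in some copy, conditioned on its event, is nearly uncorrelated. The entropy argument comes from correlation rounding (Barak et al., 2011). Related conditioning arguments give hardness of learning in Foster et al. (2023) and Peng and Rubinstein (2024).

## 7 Conclusions

We showed that uncoupled no-regret play can converge to one exact EFCE at rate $1/T$ in total variation, with a polynomial constant. For a fixed number of players, nearly the same rate toward the set of equilibria is possible without signaling. It remains open whether signaling can be avoided while keeping polynomial dependence on the number of players, and whether the exponent $C$ in Theorem 6.2 can be brought arbitrarily close to $1$.

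## A Omitted Proofs

### A.1 Proofs from Section 3

**Proof of Lemma 3.1.** Consider the polytope of pairs $(\nu,e)\ge0$, with $\nu\in\mathbb R^\Pi$ and $e\in\mathbb R$, that satisfy
$$\sum_\pi\nu[\pi]=1,\qquad e\le2,\qquad\sum_\pi\nu[\pi]\,\Gamma_{i,\phi}(\pi)\le e\quad\text{for all }i,\phi.\tag{3}$$
Every $\Gamma_{i,\phi}$ is a linear combination of the functions $\pi\mapsto\ell_i(\pi)[\sigma]\,\pi_i[\tau]$, and there are at most $N^3$ of these in total. So the constraints (3) have rank at most $h$.

Take a vertex with $e>0$, and let $J$ be its set of nonzero coordinates. The tight constraints in (3), restricted to $J$, have rank $|J|$. Hence $|J|\le h$. Choose $|J|$ independent ones and multiply them by $\Lambda$. The resulting system is integral, with coefficients at most $2^{N+1}$ in absolute value. Its determinant is therefore at most $h!\,2^{(N+1)h}\le1/\gamma$ in absolute value, and Cramer's rule gives $e\ge\gamma$.

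Write $(\mu,\epsilon)$ as a convex combination of vertices. Those with $e>0$ carry total weight at most $\epsilon/\gamma<1$. The normalized combination of the others is the required $\mu^*$. ∎

**Proof of Lemma 3.2.** We use the central-cut ellipsoid method in the following form (Grötschel et al., 1993, Theorem 3.2.1 and its proof). Given $D\ge1$ and $v\in(0,1)$, it proposes $k=O(D\log(1/v)+D^2\log(2D))$ points of $\mathbb R^D$ in turn, each of bit length $\mathrm{poly}(k)$. For each it receives a closed halfspace with that point on its boundary. It runs in polynomial time, and the part of $[0,1]^D$ lying in all the halfspaces has volume at most $v$.

If some answer is constant on $Y$, that constant is nonpositive and we output this answer. This also covers the case $\dim Y=0$.

Let $D=\dim Y\ge1$. Choose $D$ coordinates that parametrize the affine hull of $Y$, and work in these coordinates. Then $Y$ is a full-dimensional $0/1$ polytope. It contains a lattice simplex, so $\operatorname{vol}Y\ge1/D!\ge D^{-D}$.

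Put $\kappa=\epsilon/4$ and $v=(\kappa/D)^D/2$. If a proposed point $y$ lies outside $Y$, a violated constraint gives a halfspace through $y$ that contains $Y$. If $y\in Y$, query the oracle and return the halfspace $\{y':\langle c,y'\rangle\ge\langle c,y\rangle\}$. It contains every $y'$ with $\langle c,y'\rangle\ge0$. Since $v<\operatorname{vol}Y$, at least one query is made.

Suppose some $y^*\in Y$ had $\langle c,y^*\rangle\ge\epsilon$ for every answer $c$. On the set $(1-\kappa)y^*+\kappa Y\subseteq Y$, every answer would be at least $(1-\kappa)\epsilon-2\kappa\ge0$. This set would then lie in all the halfspaces. Its volume is $\kappa^D\operatorname{vol}Y>v$, a contradiction.

By the minimax theorem, some convex combination of the answers is at most $\epsilon$ on all of $Y$. Dualizing the maximum over $Y$ gives a linear program of polynomial size for the best combination. Carathéodory's theorem reduces it to $m+1$ answers. ∎

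**Proof of Proposition 3.3.** For each player $k$ fix deterministic strategies $\pi_k^1,\dots,\pi_k^N$, possibly repeated, whose linear span contains $\mathcal Q_k$. They can be computed from the decision tree by repeatedly maximizing and minimizing over $\mathcal Q_k$ a basis of the linear forms that vanish on the strategies found so far.

For $y\in Y_{[n]}$ put $G_y(x)=\sum_i\langle\ell_i(x),A_i(y)x_i\rangle$. By (2), $G_y$ vanishes at the profile $(x_i(y))_i$. It is linear in each $x_k$ separately, and this linear function is determined by its values at $\pi_k^1,\dots,\pi_k^N$. Replace the strategies one at a time by minimizing vertices. This gives $\pi\in\Pi$ with $G_y(\pi)\le0$. Answer the query $y$ with the linear form $y'\mapsto G_{y'}(\pi)$, whose values at the vertices of $Y_{[n]}$ are the gains at $\pi$.

Lemma 3.2 with $\epsilon=\gamma/2$ gives a $(\gamma/2)$-EFCE on polynomially many deterministic profiles. By Lemma 3.1 these profiles support an exact EFCE. The linear program that minimizes the largest gain over their mixtures finds one. ∎

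### A.2 Proofs from Section 4

**Proof of Lemma 4.1.**

*Sampling.* Let $R=\lceil2N^5/\delta\rceil$. Each player $k$ draws independent strategies $r_k^1,\dots,r_k^N$ as follows. At an information set with $m$ actions, the first $m-1$ action probabilities are independent and uniform on $\{0,\frac1{mR},\dots,\frac{R-1}{mR}\}$. The last action takes the remaining probability.

Fix a coordinate $f=\ell_i[\sigma]$. By (1), it is a polynomial of degree at most $N$ in the action probabilities. After inserting the factor $x_i[\varnothing]=1$, it is also a sum of at most $N$ products, each with one linear factor per player. Define $N\times N$ matrices
$$H_k[a,b]=f(r^a_{\le k},r^b_{>k})\quad(0\le k<n),\qquad F_k(x_k)[a,b]=f(r^a_{<k},x_k,r^b_{>k})\quad(1\le k\le n).$$
In $O(N^4)$ rounds, in a fixed order, the players play all profiles appearing in the matrices $H_k$ and $F_k(\pi_k^e)$ for $e\in[N]$. Here $\pi_k^e$ are the spanning strategies from the previous proof. Each player needs only its own strategies to do so, and player $i$ observes these matrices for every $\sigma$.

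*Interpolation.* Let $\rho_k\le N$ be the rank of $f$, viewed as a matrix with rows indexed by $x_{\le k}$ and columns by $x_{>k}$. If $\rho_k>0$, the leading $\rho_k\times\rho_k$ minor of $H_k$ is a nonzero polynomial of degree at most $N^2$ in the sampled numbers. Apply the Schwartz–Zippel lemma and a union bound over $(i,\sigma,k)$. Except with probability $N^5/R$, we have $\operatorname{rank}H_k=\rho_k$ in all cases.

On this event, factor $f(x)=\alpha(x_{\le k})^\top\alpha'(x_{>k})$ with $\alpha$ and $\alpha'$ taking values in $\mathbb R^{\rho_k}$. Then $H_k=UV^\top$, where $U$ has rows $\alpha(r^a_{\le k})^\top$ and $V$ has rows $\alpha'(r^b_{>k})^\top$. Both have full column rank, so the pseudoinverse satisfies $V^\top H_k^+U=I$. Therefore
$$f(x)=\sum_{a,b}f(x_{\le k},r^b_{>k})\;H_k^+[b,a]\;f(r^a_{\le k},x_{>k}).$$

Let $v_k$ be the row vector $(f(x_{\le k},r^b_{>k}))_b$. The last identity, applied at the cut $k-1$ to each entry of $v_k$, gives $v_k=v_{k-1}H_{k-1}^+F_k(x_k)$. The vector $v_0$ is a row of $H_0$, and every entry of $v_n$ equals $f(x)$. Thus $f(x)$ is the first entry of
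$$v_0\,H_0^+F_1(x_1)\,H_1^+F_2(x_2)\cdots H_{n-1}^+F_n(x_n).\tag{4}$$

*Channels.* The players now play $r^1$ and then, for each $k$, the profile $(r_k^2,r^1_{-k})$. If there is no arc $k\to i$, player $i$ sees the same vector at both profiles. If there is such an arc, some coordinate of the difference is a nonzero polynomial of degree at most $N$. So, except with probability $N^3/R$, every player identifies its in-neighbors. Player $k$ can then send one bit per round to all its out-neighbors, by choosing $r_k^1$ or $r_k^2$ while the others play $r^1$.

*Transmission.* A player's *record* consists of its index, decision tree, in-neighbors and observed matrices. By (1), its length is at most a fixed polynomial in $N$ and $\log R$. In each of $n$ passes, the players take turns sending all records they hold, padded to a common length. Afterwards each player holds exactly the records of its ancestors.

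A player evaluates the utility vector of an ancestor by (4). If $k$ is one of its ancestors, it obtains $F_k(x_k)$ by linearity from the matrices $F_k(\pi_k^e)$. Any other player $k$ is irrelevant to the value, so $F_k(\pi_k^1)$ may be used. The total failure probability is at most $2N^5/R\le\delta$. ∎

**Proof of Proposition 4.2.**

*Construction.* Process the strongly connected components in topological order. Fix a component $C$. Call a player or component *upstream* if it lies outside $C$ and has a path to $C$. The endpoints created by the upstream components split $[0,1)$ into cells $I_1,\dots,I_m$. On each cell $I_c$ the upstream players use a fixed deterministic profile.

The remaining players outside $C$ do not affect the utility vectors in $C$, so fix deterministic strategies for them arbitrarily. Treat all fixed moves as chance moves of probability $0$ or $1$. This gives a game among the members of $C$ with the same $N$ and $\Lambda$. Write $\ell_i^c$ for its utility vectors, and compute an exact EFCE $\nu_c$ of it by Proposition 3.3.

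Consider the following system in variables $z_{c,\pi}\ge0$, where $c\in[m]$ and $\pi\in\operatorname{supp}\nu_c$:
$$\sum_\pi z_{c,\pi}=|I_c|\quad(c\in[m]),\qquad\sum_{c,\pi}z_{c,\pi}\,\ell_i^c(\pi)\,\pi_i^\top=\sum_{c,\pi}|I_c|\,\nu_c[\pi]\,\ell_i^c(\pi)\,\pi_i^\top\quad(i\in C).\tag{5}$$
It has the solution $z_{c,\pi}=|I_c|\,\nu_c[\pi]$, and it has at most $m+|C|N^2$ equations. Compute a basic feasible solution $z$ by a fixed deterministic algorithm. Split each $I_c$ into consecutive half-open intervals whose lengths are the positive numbers $z_{c,\pi}$. On the interval belonging to $\pi$, set $s_i=\pi_i$ for all $i\in C$.

*Equilibrium.* For $i\in C$ and $\phi\in\Psi_i$,
$$\mathbb E_{\mu^*}\Gamma_{i,\phi}=\sum_{c,\pi}z_{c,\pi}\,\langle\ell_i^c(\pi),(\phi-I)\pi_i\rangle.$$
This is a linear function of the matrix on the left of (5). Its value is therefore unchanged when $z_{c,\pi}$ is replaced by $|I_c|\,\nu_c[\pi]$. That value is nonpositive because each $\nu_c$ is exact.

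*Number of cells.* A basic solution has at most $m+|C|N^2$ positive entries, and every cell has at least one. So $C$ creates at most $|C|N^2$ new endpoints. Over all components there are at most $N^3$ interior endpoints. In particular $m\le N^3+1$ always.

*Bit length.* We define a positive integer $E_C$ for each component, such that the endpoints created by $C$ are multiples of $1/(E\,E_C)$. Here $E$ is the product of $E_{C'}$ over the upstream components $C'$, each counted once. By induction and transitivity of the upstream relation, all lengths $|I_c|$ are multiples of $1/E$.

Multiply (5) by $\Lambda$. Its coefficients become integers of absolute value at most $2^N$. Its right-hand sides become multiples of $1/(E\,E')$, where $E'$ is the product of the denominators appearing in $\nu_1,\dots,\nu_m$. By Proposition 3.3, $\log E'\le\mathrm{poly}(N)$.

The basic solution is determined by a nonsingular subsystem of order at most $2N^3+1$. Let $E''$ be the absolute value of its determinant, so that $\log E''\le\mathrm{poly}(N)$. By Cramer's rule we may take $E_C=E'E''$. The bound on $\log E_C$ does not involve $E$. There are at most $N$ components, so all denominators are at most $2^\beta$ for a polynomial $\beta(N)$.

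*Locality.* The computation for $C$ is deterministic, takes polynomial time, and uses only the records of the ancestors of $C$. Each player performs it for every component among its own ancestors. All players who perform it for a given component obtain the same result. ∎

**Proof of Lemma 4.3.** Let $k=2\beta$. Call a fraction *simple* if its denominator is at most $2^\beta$. Distinct simple fractions differ by at least $2^{-k}$. So a dyadic interval of length $2^{-k}$ has at most one in its interior. If it exists, it is the simple fraction nearest the midpoint, and continued fractions find it in polynomial time.

Write $t=q2^k+r$ with $0\le r<2^k$. Let $\bar r$ be $r$ with its $k$ binary digits reversed, and let $I=[\bar r2^{-k},(\bar r+1)2^{-k})$. Define $\theta_t$ as follows.

- If $I$ has no simple fraction in its interior, $\theta_t$ is its left endpoint.
- Otherwise let $f$ be that fraction, and let $p$ be the proportion of $I$ to the left of $f$. Then $\theta_t$ is the left endpoint if $\lfloor(q+1)p\rfloor>\lfloor qp\rfloor$, and $\theta_t=f$ if not.

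A dyadic interval of length $2^{-j}$, with $j\le k$, is visited exactly on one residue class modulo $2^j$. Its count therefore differs from $T2^{-j}$ by at most $1$.

For simple $f$, the interval $[0,f)$ is a disjoint union of at most $k$ such intervals and possibly the left part of one interval $I$. If $I$ has been visited $J$ times, its left part has been visited $\lfloor Jp\rfloor$ times, which is within $2$ of $Tp2^{-k}$. The error on $[0,f)$ is thus at most $k+2$. Subtracting two such intervals proves the lemma. ∎

### A.3 Proofs from Section 5

**Proof of Lemma 5.2.**

*Search.* Run Lemma 3.2 on $Y_{\{i\}}$ with accuracy $\epsilon/2$. On a query $y$, output $x=x_i(y)$, receive $g$, and answer with the linear form $y'\mapsto\langle g,A_i(y')x\rangle$. It vanishes at $y$ by (2), and it is bounded by $2$ because $g$ is admissible.

Pad this phase to a common length $Q=O(N^4\log(N/\epsilon))$, and give its steps weight zero. Let $M=N^2$. We obtain $M$ previously played strategies $\hat x^a$, possibly repeated, with feedback $\hat g^a$, and weights $p\in\Delta([M])$, such that
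$$\sum_ap_a\,\langle\hat g^a,\phi(\hat x^a)-\hat x^a\rangle\le\epsilon/2\qquad\text{for all }\phi\in\Psi_i.\tag{6}$$

*Playback.* Append $K=1+\lceil M\ln(8/\epsilon)\rceil$ steps, with weights
$$\rho_s=\frac1M\Bigl(1-\frac1M\Bigr)^{s-1}\quad(s<K),\qquad\rho_K=\Bigl(1-\frac1M\Bigr)^{K-1}\le\frac\epsilon8 .$$
These weights sum to one. Maintain a residual vector, initially $p$. At step $s<K$, choose a largest coordinate $a$ of the residual, play $\hat x^a$, and subtract $\rho_s$ from that coordinate. Before this step the residual has total mass $(1-1/M)^{s-1}=M\rho_s$, so it stays nonnegative. At step $K$ play $\hat x^1$.

The total weights given to the strategies $\hat x^a$ differ from $p$ by at most $2\rho_K$ in $\ell_1$-norm. By consistency, playing $\hat x^a$ returns $\hat g^a$. Each inner product in (6) is at most $2$ in absolute value. The weighted gain is therefore at most $\epsilon/2+4\rho_K\le\epsilon$. Take $B=Q+K$. ∎

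**Proof of Theorem 5.3.** Players $1,\dots,n-1$ do not change strategy within an $(n-1)$-block. So player $n$ best responds in every round of positive weight, and its weighted gains are nonpositive.

Fix $i<n$ and an $(i-1)$-block. Players $1,\dots,i-1$ are constant on this block. Consider two $i$-blocks inside it in which player $i$ uses the same strategy. In both, players $i+1,\dots,n$ start afresh and follow deterministic rules, and their feedback is a function of the current profile. By induction over rounds, the two blocks contain the same sequence of profiles. They therefore produce the same vector $g$.

So the feedback to player $i$'s solver is consistent. It is also admissible, being an average of utility vectors. Since $x_i$ is constant on each $i$-block, the solver's guarantee reads
$$\sum_{s_i,\dots,s_n}\Bigl(\prod_{k\ge i}\omega_k[s_k]\Bigr)\,\Gamma_{i,\phi}(x^{(s)})\le\epsilon\qquad\text{for all }\phi\in\Psi_i .$$
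Multiply by $\prod_{k<i}\omega_k[s_k]$ and sum over the $(i-1)$-blocks. ∎

**Proof of Lemma 5.4.** We claim that after $t=T-S$ repetitions, $k_s+1>tW[s]$ for every $s$. Suppose this fails for $s$. Both $(k_s)_s$ and $(tW[s])_s$ sum to $t$, so some $s'$ has $k_{s'}>tW[s']$. When $s'$ was last selected, its priority was $W[s']/k_{s'}<1/t$. At that time the priority of $s$ was at least $W[s]/(k_s+1)\ge1/t$, a contradiction.

Counting the rehearsal itself, round $s$ is played $k_s+1>(T-S)W[s]$ times. So $\mu^T-(1-S/T)\mu^W$ is a nonnegative measure of mass $S/T$, which proves the first statement. For the second, give each occurrence of $s$ the weight $W[s]/(k_s+1)<1/(T-S)$. ∎

### A.4 Proofs from Section 6

**Proof of Proposition 6.1.** Let player 1 have two actions, with payoffs $(1,0)$ in one game and $(0,1)$ in another, regardless of the other players. Its first strategy is chosen before any feedback. In one of the two games it therefore gives the worse action expected probability at least $1/2$. Under $\mu^T$ that action has expected probability at least $1/(2T)$. Every exact EFCE gives it probability zero, and the gain from replacing it equals its probability. ∎

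**Proof of Theorem 6.2.** Rubinstein (2015) proves that, for some constant $\epsilon_0>0$, finding an $\epsilon_0$-Nash equilibrium is $\mathsf{PPAD}$-complete in polymatrix games of degree at most $3$ with two actions per player. We may take $\epsilon_0$ rational and less than $1$. Let $H$ be such a game on a graph $(V,E)$ with no isolated vertices. The actions are $0$ and $1$, and vertex $v$ earns $\sum_{v'\sim v}U_{vv'}(a_v,a_{v'})$, where we scale so that $U_{vv'}\in[0,1]$. Put
$$\eta=\frac{\epsilon_0}{12},\qquad C_0=\frac{\ln(1/\eta)}{2\eta},\qquad C=C_0+1,\qquad L=2+\Bigl\lceil\frac{\log_2T}{2\eta}\Bigr\rceil,$$
where $T$ is a power of two chosen below.

*The games.* Each list $(v_1,a_1),\dots,(v_{L-1},a_{L-1})$ of vertices and actions defines a game. Its players are the pairs $(l,v)\in[L]\times V$, and we call $l$ the *level*. Each player has a single information set with actions $0$ and $1$. Play proceeds as follows.

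1. Chance picks a level $l$ and an edge $\{v,v'\}$ uniformly.
2. Players $(1,v_1),\dots,(l-1,v_{l-1})$ move in turn. If some $(k,v_k)$ does not play $a_k$, the game ends with zero payoffs.
3. Otherwise $(l,v)$ and $(l,v')$ move and receive $U_{vv'}$ and $U_{v'v}$. Everyone else receives zero.

No player moves twice on a path, so recall is perfect. All these games have the same players, the same decision trees, and a common size bound $N=\mathrm{poly}(|H|,L)$. They therefore have the same weights $w$.

The utility of action $a$ for player $(l,v)$ is
$$\frac1{L|E|}\,\prod_{k<l}x_{(k,v_k)}[a_k]\;\sum_{v'\sim v}U_{vv'}(a,x_{(l,v')}),\tag{7}$$
and the coordinate of the empty sequence is zero. The dynamics are deterministic and uncoupled. By induction over rounds, the play at levels $1,\dots,l$ depends only on the first $l-1$ entries of the list. We may therefore choose the list one entry at a time.

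*Finding a level with little correlation.* Define
$$Z_l=\sum_tw_t\prod_{k<l}x^{(t)}_{(k,v_k)}[a_k],\qquad\nu_l[t]=\frac{w_t}{Z_l}\prod_{k<l}x^{(t)}_{(k,v_k)}[a_k].$$
Call level $l$ *flat* if, for every $v$, the variance of $x^{(t)}_{(l,v)}[1]$ under $t\sim\nu_l$ is at most $\eta$.

If level $l$ is not flat, let $v_l$ be the first vertex with larger variance. Draw $t\sim\nu_l$ and then $a\sim x^{(t)}_{(l,v_l)}$. The conditional law of $t$ given $a=a_l$ is $\nu_{l+1}$.

A $[0,1]$-valued variable with mean $p$ has variance at most $p(1-p)$. So both values of $a$ have probability greater than $\eta$, and $Z_{l+1}\ge\eta Z_l$. By Pinsker's inequality, the mutual information of $t$ and $a$ is at least twice the variance, hence more than $2\eta$. So for some choice of $a_l$, the entropy of $\nu_{l+1}$ is smaller than that of $\nu_l$ by at least $2\eta$.

The entropy of $\nu_1$ is at most $\ln T$. With these choices we therefore reach a flat level $l\le1+\ln T/(2\eta)<L$. At that level $Z_l\ge\eta^{l-1}\ge T^{-C_0}$.

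*Extracting a Nash equilibrium.* Complete the list arbitrarily. Write $x_v^t=x^{(t)}_{(l,v)}$ and $\bar x_v=\mathbb E_{t\sim\nu_l}x_v^t$. For a player with one information set and two actions, always playing $a$ is a trigger deviation. The assumed guarantee and (7) give
$$\mathbb E_{t\sim\nu_l}\sum_{v'\sim v}\bigl(U_{vv'}(a,x^t_{v'})-U_{vv'}(x^t_v,x^t_{v'})\bigr)\le\frac{L|E|\,N^cT^{-C}}{Z_l}\le\frac{L|E|\,N^c}{T}.$$

The first term of each summand has mean $U_{vv'}(a,\bar x_{v'})$. The mean of the second differs from $U_{vv'}(\bar x_v,\bar x_{v'})$ by at most $2\,|\mathrm{Cov}(x^t_v[1],x^t_{v'}[1])|$, which is at most $2\eta$ by flatness. There are at most three summands. Hence $\bar x$ is a $(6\eta+L|E|N^c/T)$-Nash equilibrium of $H$. Since $N=\mathrm{poly}(|H|,\log T)$, some $T=\mathrm{poly}(|H|)$ makes this error at most $\epsilon_0$.

*Running time.* Try all $2^{L-1}=T^{O(1)}$ action sequences $(a_l)$. For each, determine $v_1,v_2,\dots$ successively by simulating the dynamics. Stop at the first flat level, if there is one, and test whether $\bar x$ is an $\epsilon_0$-Nash equilibrium. At least one sequence succeeds, and the whole computation takes time polynomial in $|H|$. ∎
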